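\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\proj}{\operatorname{proj}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Oracle Complexity of Moreau's Sweeping Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine, up to absolute constants, how many queries to the moving set are needed to solve a convex sweeping process with accuracy $\delta$, uniformly in the dimension. For data of unit variation, the answer is $\delta^{-2}$ with exact projections, $\kappa^2\delta^{-2}$ with a separation oracle for sets of aspect ratio $\kappa$, and $D^2\delta^{-6}$ with a linear minimization oracle for sets of diameter $D$. These lower bounds hold for all randomized algorithms, even if the set is fixed, the force is known in advance, and only the final state is required. For complementarity systems with Hoffman constant $\chi$, we show that $\chi\delta^{-2}$ matrix--vector products are necessary and sufficient for deterministic algorithms. A single inexact catching-up algorithm, which approaches each projection from outside the set, attains all four bounds. It applies in any Hilbert space and allows discontinuous moving sets of bounded variation.
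\end{abstract}

\section{Introduction}

The sweeping process of J.-J. Moreau \cite{Moreau} describes a point that is kept inside a moving set by normal reactions. It is a basic model in plasticity, contact mechanics and the theory of switched circuits (see \cite{AB,MM}). Its standard discretization is the catching-up algorithm, which performs one projection per time step. This scheme converges with order $1/2$, as does a variant for nonconvex constraints \cite{Moreau,BV}. The order improves to one for a fixed convex set and a sufficiently regular force \cite{BS}.

In most applications each projection is itself the output of an iterative method. Garrido and Vilches \cite{GV} proved convergence when the squared distance is minimized up to an error $\varepsilon$. Garrido, Lioi and Vilches \cite{GLV} also allowed the computed point to lie at distance $\eta$ from the set, which let them treat complementarity systems by a dual method. For a time step $\mu$, they assume $\varepsilon=o(\mu^2)$ and $\eta=o(\mu)$, and they leave discontinuous moving sets open. Cao and Saoud \cite{CS} obtained a squared error of order $\mu+\varepsilon/\mu^2$ for feasible approximate projections onto a fixed convex set. Plunder and Merino-Aceituno \cite{PM} proved convergence with one cycle of alternating projections per step.

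These results give sufficient conditions for particular schemes. They do not tell us \emph{how much work is really needed when the projection is not available}. Suppose, for instance, that we can only minimize linear functions over the set, and that we use the Frank--Wolfe method with its $O(1/\varepsilon)$ guarantee \cite{Jaggi}. The estimates of \cite{GLV} then certify accuracy $\delta$ after $O(\delta^{-10})$ linear minimizations, and those of \cite{CS}, in their setting, after $O(\delta^{-8})$. A single projection to the same accuracy costs only $O(\delta^{-2})$. Since consecutive subproblems are almost identical, one might hope that warm starts remove most of the difference.

In this work, we settle the question for four standard ways of accessing a convex set. If $\ell$ denotes the total variation of the data, the optimal numbers of calls are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
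\begin{tabular}{llll}
\hline
Access to the moving set & Parameter & Number of calls & \\
\hline
exact projection & & $\Theta(\ell^2/\delta^2)$ & Theorem \ref{thm-proj}\\
separating hyperplane & aspect ratio $\kappa$ & $\Theta(\kappa^2\ell^2/\delta^2)$ & Theorem \ref{thm-sep}\\
linear minimization & diameter $D$ & $\Theta(D^2\ell^4/\delta^6)$ & Theorem \ref{thm-lin}\\
matrix--vector product & Hoffman constant $\chi$ & $\Theta(\chi\ell^2/\delta^2)$ & Theorem \ref{thm-mat}\\
\hline
\end{tabular}
\end{center}
The upper bounds are deterministic and control the whole trajectory. They hold for discontinuous sets of bounded variation, and so answer the question of \cite{GLV} in the convex case. The lower bounds concern only the final state and assume nothing about the form of the algorithm. The first three also allow randomization.

The third line is the main result. It shows that the cost of the inner solver must be paid again at each time step, even when the set does not move: no warm start or precomputation can avoid it. It also separates two oracles that both compute a single projection in $O(\delta^{-2})$ calls. On well-rounded convex bodies, the dynamics costs $\delta^{-2}$ separations but $\delta^{-6}$ linear minimizations.

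Our algorithm is assembled from known tools: Moreau's energy estimate, Haugazeau's outer approximation method \cite{Haugazeau}, and the iterations of Gilbert \cite{Gilbert} and Nesterov \cite{Nesterov}. The use of separation and linear minimization to produce infeasible projections follows an idea of Garber and Kretzu \cite{GK} in online learning. For the lower bounds we borrow the technique of hidden orthonormal vectors \cite{NY,WS}, and the fact that the barycenter of a simplex is hard to reach by linear minimization \cite{Jaggi,Lan}. The closest lower bounds we know are the recent ones for projection-free online learning \cite{Aggarwal,Sinha,WGKT}. In particular, Aggarwal \cite{Aggarwal} couples a cube with a simplex to make the cost recur in successive phases. That argument uses losses revealed over time and decisions that must be feasible, whereas here the force is known and the output is unrestricted. Lower bounds for one linear system are given in \cite{Nemirovsky,DEM}. To our knowledge, no oracle lower bound has been published for sweeping processes.

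The rest of the paper is arranged as follows. Section \ref{Sec-2} fixes the model and proves two general lemmas. Section \ref{Sec-3} analyzes the algorithm. Sections \ref{Sec-4}, \ref{Sec-5} and \ref{Sec-6} treat projection, separation and linear minimization, and Section \ref{Sec-7} treats complementarity systems. We close with the limits of the results.

\section{Mathematical Preliminaries}\label{Sec-2}

Let $\Hs$ be a real Hilbert space with closed unit ball $\B$, and put $\B[x,r]:=x+r\B$. For a nonempty closed convex set $S$, we write $d_S$, $\proj_S$ and $N(S;\cdot)$ for the distance, the projection and the normal cone. The Hausdorff distance is denoted by $\operatorname{Haus}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. We study the problem
\begin{equation}\label{SP}
\dd x\in f(t,x)\,\dd t-N(C(t);x)\quad\text{on }[0,T],\qquad x(0)=x_0\in C(0),
\end{equation}
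under the following hypotheses.
\begin{itemize}
\item[$(\Hs^C)$] The sets $C(t)$ are nonempty, closed and convex. There is a nondecreasing right-continuous function $v$, with $v(0)=0$, such that $\operatorname{Haus}(C(s),C(t))\le v(t)-v(s)$ for $s\le t$.
\item[$(\Hs^f)$] The map $f$ is strongly measurable in $t$ and $L$-Lipschitz in $x$, and $\|f\|\le\beta$.
\end{itemize}
We put $V(t):=v(t)+\beta t$ and fix $\ell>0$ with $V(T)\le\ell$.

\begin{proposition}[\cite{Moreau,AHT}]\label{wellposed}
There is a unique function $x$, called the solution of \eqref{SP}, such that $x(t)\in C(t)$ and
$$
x(t)=x_0+\int_0^t f(s,x(s))\,\dd s-\int_{]0,t]}\nu\,\dd V\qquad\text{for all }t\in[0,T],
$$
where the reaction $\nu$ is $\dd V$-integrable and $\nu(t)\in N(C(t);x(t))$ for $\dd V$-a.e.\ $t$. Moreover, $\|\nu\|\le1$ holds $\dd V$-a.e.
\end{proposition}

The last assertion is Moreau's bound on the variation of the solution, applied to the moving set $C(t)-\int_0^tf(s,x(s))\,\dd s$. We also recall (see \cite[Chapter 0]{MM}) that a right-continuous function $e$ of bounded variation with $e(0)=0$ satisfies
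\begin{equation}\label{chain}
\|e(t)\|^2\le 2\int_{]0,t]}\ip{e}{\dd e}.
\end{equation}

Our algorithm uses the following two notions.

\begin{definition}
Let $S$ be nonempty, closed and convex. The set of \emph{outer $\eta$-projections} of $w$ is
$$
\out_S^\eta(w):=\{z\in\Hs:\ d_S(z)\le\eta\ \text{ and }\ \ip{w-z}{y-z}\le0\text{ for all }y\in S\}.
$$
A \emph{gap test} for $S$, at a point $z$ and a scale $s>0$, is a procedure with two possible outcomes. Either it answers \emph{near}, which guarantees that $d_S(z)\le4s$, or it returns a \emph{cut}, that is, a unit vector $u$ with $\ip{u}{y-z}\ge s$ for all $y\in S$.
\end{definition}

The variational inequality in this definition implies $\|w-z\|\le d_S(w)$. Hence an outer $\eta$-projection is an $\varepsilon$--$\eta$ approximate projection in the sense of \cite{GLV}, for every $\varepsilon>0$. The next lemma computes one at a cost that is linear in $d_S(w)$, which will allow us to handle jumps.

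\begin{lemma}\label{inner}
Let $\tau>0$ and $r\ge\max\{\tau,d_S(w)\}$ be given. A point of $\out_S^{4\tau}(w)$ can be computed with at most $37r/\tau$ gap tests, all at scales in $[\tau,\sqrt{r\tau}]$.
\end{lemma}

\begin{proof}
Let $j$ be the largest integer with $4^j\le r/\tau$. Start from $z=w$ and $s=2^j\tau$, and repeatedly test $(z,s)$. If the answer is \emph{near}, stop when $s=\tau$, and otherwise halve $s$. If the answer is a cut $u$, replace $z$ by the projection $z^+$ of $w$ onto
$$
\{y:\ip{w-z}{y-z}\le0\}\cap\{y:\ip{u}{y-z}\ge s\}.
$$
This is Haugazeau's step, and it is given by an explicit formula. By induction the intersection contains $S$, so every iterate satisfies $\ip{w-z}{y-z}\le0$ for all $y\in S$. Thus the final point belongs to $\out_S^{4\tau}(w)$.

The quantity $\Delta(z):=d_S^2(w)-\|w-z\|^2$ is nonnegative along the iteration. Each cut decreases it by at least $s^2$, because
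$$
\|w-z^+\|^2\ge\|w-z\|^2+\|z^+-z\|^2\ge\|w-z\|^2+s^2.
$$
At the first scale there are therefore at most $r^2/(2^j\tau)^2\le4r/\tau$ cuts. When a later scale $s$ begins, we know that $d_S(z)\le8s$. Then $d_S(w)-\|w-z\|\le8s$ and $\Delta(z)\le16rs$, so there are at most $16r/s$ cuts at that scale. These numbers add up to at most $32r/\tau$. Finally, the answer \emph{near} occurs $j+1\le r/\tau$ times.
\end{proof}

We now describe the computational model. An \emph{algorithm} knows $\Hs$, $x_0$, $f$, $V$, $\delta$ and the parameters of the class of sets. It learns about $C$ only by calling an oracle for $C(t)$, at times and points of its choice. Its queries and its output are arbitrary Borel functions of the previous answers and of a random seed. When several answers are valid, the choice made by the oracle is part of the instance.

\begin{definition}\label{complexity}
For a given oracle and class of sets, the \emph{complexity} $\Q$ is the least integer $Q$ with the following property. In every finite dimension, some algorithm making at most $Q$ calls returns a point within distance $\delta$ of $x(T)$, with probability at least $2/3$, on every instance with $V(T)\le\ell$ and $LT\le1$.
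\end{definition}

The condition $LT\le1$ only normalizes a Gronwall factor, which is explicit in Theorem \ref{scheme}. Throughout the paper we assume $0<\delta\le\ell/80$ and put
\begin{equation}\label{def-n}
n:=\Big\lfloor\Big(\frac{\ell}{80\delta}\Big)^2\Big\rfloor,\qquad\text{so that}\qquad 80\delta\le\frac{\ell}{\sqrt n}\le114\delta .
\end{equation}

The hard instances of Sections \ref{Sec-4}--\ref{Sec-6} have $T=\ell$, $x_0=0$, a fixed set $C\equiv K$, and a piecewise constant force $f=f(t)$ of norm one. Subtracting $\int_0^tf$ from the state turns them into unperturbed sweeping processes driven by a known Lipschitz translation of $K$. The set $K$ will be random. By Fubini's theorem, it is then enough to prove that every deterministic algorithm succeeds with probability at most $3/5$.

The randomness has the following form. Let $\Hs=E\oplus\R^d$, where $E$ is Euclidean. Let $I$ be a finite set, and let $g=(g_i)_{i\in I}$ be a uniformly distributed orthonormal family in $\R^d$. We write $p^\perp$ for the component of $p\in\Hs$ orthogonal to $E$ and to all the $g_i$. A \emph{rule} consists of a set $J\subset I$ and a Borel map that computes an answer from the query $p$ and from $(g_i)_{i\in J}$. We say that the rule \emph{reveals} $J$. Given a deterministic algorithm with $Q$ calls, any sequence of $Q$ rules produces queries $p_1,\dots,p_Q$ and an output $p_{Q+1}$.

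\begin{lemma}\label{hiding}
Let $\mathcal F$ be a finite family of rules, let $0<\gamma\le|I|^{-1/2}$, and suppose that
$$
d\ge|I|+8\gamma^{-2}\log\big(20(Q+1)\,|I|\,|\mathcal F|^Q\big).
$$
For every deterministic algorithm, there is an event of probability at least $9/10$ on which the following assertions hold for all sequences in $\mathcal F^Q$ simultaneously.
\begin{itemize}
\item[(a)] If $i$ is not revealed by the first $j-1$ rules, then $|\ip{p_j}{g_i}|\le\gamma\|p_j^\perp\|$.
\item[(b)] If $U$ is the set of indices that are never revealed and $x^\perp=0$, then
$$\sum_{i\in U}\ip{x}{g_i}^2\le4\|p_{Q+1}-x\|^2.$$
\end{itemize}
\end{lemma}

\begin{proof}
Fix a sequence of rules and an index $j$. Let $J$ be the set revealed by the first $j-1$ rules, and let $q$ be the component of $p_j$ orthogonal to $E$ and to $(g_i)_{i\in J}$. Conditionally on $(g_i)_{i\in J}$, the vector $q$ is fixed, and each $g_i$ with $i\notin J$ is uniform on the unit sphere of a space of dimension $d-|J|$. By the standard bound on spherical caps \cite[Lemma 2.2]{Ball},
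$$
\mathbb P\big(|\ip{p_j}{g_i}|>\gamma\|q\|/2\big)\le2\exp\big(-(d-|I|)\gamma^2/8\big).
$$
A union bound over all sequences and all $j$ and $i$ shows that, with probability at least $9/10$, none of these events occurs. In that case $\|q\|^2\le\|p_j^\perp\|^2+\|q\|^2/4$, so $\|q\|\le2\|p_j^\perp\|$, and (a) follows. For $p=p_{Q+1}$ we deduce that
$$
\Big(\sum_{i\in U}\ip{x}{g_i}^2\Big)^{1/2}\le\|p-x\|+\gamma|I|^{1/2}\|p^\perp\|\le2\|p-x\|,
$$
since $p^\perp=(p-x)^\perp$.
\end{proof}

Because the lemma covers all sequences at once, it applies to any oracle whose answers are given by rules of $\mathcal F$, even if the choice of the rule depends on the whole family $g$. In our applications $|I|$, $|\mathcal F|$, $Q$ and $\gamma$ do not depend on $d$, and we always take $d$ as in the lemma.

\section{Outer Catching-Up Algorithm for Sweeping Processes}\label{Sec-3}

In this section, we reduce problem \eqref{SP} to gap tests. Fix $\tau,\eta>0$ and put $t_0=0$. Let $t_{k+1}$ be the first time at which $V(t)-V(t_k)\ge\tau$, or $T$ if there is no such time. By right continuity, this gives a partition $0=t_0<\dots<t_m=T$ with
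\begin{equation}\label{grid}
m\le\ell/\tau+1\qquad\text{and}\qquad V(t)-V(t_k)<\tau\quad\text{for }t\in[t_k,t_{k+1}[.
\end{equation}
The \emph{outer catching-up algorithm} is
\begin{equation}\label{algo}
w_{k+1}=x_k+\int_{t_k}^{t_{k+1}}f(s,x_k)\,\dd s,\qquad x_{k+1}\in\out^\eta_{C(t_{k+1})}(w_{k+1}).
\end{equation}
We set $\hat x(t):=x_k+\int_{t_k}^tf(s,x_k)\,\dd s$ for $t\in[t_k,t_{k+1}[$, and $\hat x(T):=x_m$.

\begin{theorem}\label{scheme}
Assume $(\Hs^C)$ and $(\Hs^f)$, and let $x$ be the solution of \eqref{SP}.
\begin{itemize}
\item[(a)] For all $\tau,\eta>0$ and $t\in[0,T]$,
$$\|\hat x(t)-x(t)\|^2\le\big(2\ell(\eta+\tau)+LT\tau^2\big)e^{3LT}.$$
\item[(b)] Let $\tau=\delta^2e^{-4LT}/(10\ell)$ and $\eta=4\tau$. Then $\sup_t\|\hat x(t)-x(t)\|\le\delta$, and \eqref{algo} can be carried out with at most $333\,\ell/\tau$ gap tests, all at scales in $[\tau,\delta]$.
\end{itemize}
\end{theorem}

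\begin{proof}
(a): The function $e:=\hat x-x$ is right-continuous, has bounded variation and vanishes at $0$. Put $\hat f(t):=f(t,x_k)$ on $[t_k,t_{k+1}[$. The measure $\dd e$ is the sum of $(\hat f(t)-f(t,x(t)))\,\dd t$, of $\nu\,\dd V$, and of the atoms $x_k-w_k$ at the times $t_k$, $k\ge1$. We estimate the three corresponding terms in \eqref{chain}.

Since $\|\hat x(t)-x_k\|\le\tau$ on $[t_k,t_{k+1}[$, the first term satisfies
$$
2\ip{e(t)}{\hat f(t)-f(t,x(t))}\le2L\|e(t)\|(\|e(t)\|+\tau)\le3L\|e(t)\|^2+L\tau^2.
$$
For the second, Proposition \ref{wellposed} and \eqref{grid} give, $\dd V$-a.e.,
$$
\ip{e(t)}{\nu(t)}\le\ip{\hat x(t)-\proj_{C(t)}(\hat x(t))}{\nu(t)}\le d_{C(t)}(\hat x(t))\le\eta+\tau.
$$
For the third, $x(t_k)\in C(t_k)$ and the definition of an outer projection give
$$
\ip{e(t_k)}{x_k-w_k}=\ip{w_k-x_k}{x(t_k)-x_k}\le0.
$$
Hence $\|e(t)\|^2\le2\ell(\eta+\tau)+LT\tau^2+3L\int_0^t\|e(s)\|^2\dd s$, and Gronwall's inequality applies.

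(b): Since $\tau\le\ell$, the bound in (a) is at most $(10+LT)\ell\tau e^{3LT}\le\delta^2$. Moreover,
$$
d_{C(t_k)}(w_k)\le r_k:=4\tau+V(t_k)-V(t_{k-1}).
$$
We have $r_k\le5\ell$ and, by \eqref{grid}, $\sum_kr_k\le9\ell$. Apply Lemma \ref{inner} at each step, and note that $\sqrt{5\ell\tau}\le\delta$.
\end{proof}

\begin{remark}
By (a), the algorithm converges uniformly whenever $\tau\to0$ and $\eta\to0$, with no relation between the two, even if $C$ jumps. All the upper bounds below come from (b), which uses $\lesssim\ell^2/\delta^2$ tests when $LT\le1$. They are therefore deterministic, hold for the whole trajectory, and remain valid in infinite dimension.
\end{remark}

\section{The Case of Exact Projections}\label{Sec-4}

In this section, a call returns $\proj_{C(t)}(p)$. We show that no method improves on the order $1/2$ of Moreau's algorithm.

\begin{theorem}\label{thm-proj}
With the projection oracle, $\Q\asymp\ell^2/\delta^2$.
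\end{theorem}

\begin{proof}
\emph{Upper bound.} One call performs a gap test. With $z'=\proj_{C(t)}(z)$, answer \emph{near} if $\|z'-z\|\le4s$, and return $(z'-z)/\|z'-z\|$ otherwise.

\emph{Lower bound.} Let $E=\R^n$ with basis $(e_k)$, let $I=\{1,\dots,n\}$, and put $a=\ell/(3n)$. Consider
$$
K:=\Big\{(u,y)\in\R^n_+\times\R^d:\ \sum_ku_k\le a,\quad\|y\|\le a\sqrt n,\quad\ip{g_k}{y}\ge u_k-\tfrac{3a}{4}\ \text{ for }k\in I\Big\}.
$$
Divide $[0,\ell]$ into $n$ periods. In period $k$, the force is $e_k$ for a time $2a$ and then $-e_k$ for a time $a$. The point first moves freely until $u_k=3a/4$. It then slides with velocity $(e_k+g_k)/2$ until $u_k=a$, which takes a time $a/2$, and rests there. When the force is reversed, $u_k$ returns freely to $0$ and $y$ does not change. Hence $x(\ell)=\frac a4\sum_kg_k$.

Let $(u,y)=\proj_K(p)$, and let $J$ be the set of $k$ for which the constraint involving $g_k$ is active. Dropping the inactive constraints does not change the projection. So the answer is given by one of $2^n$ rules, namely the one that reveals $J$. We work on the event of Lemma \ref{hiding} with $\gamma=1/(5\sqrt n)$. Since Slater's condition holds, the $\R^d$-component of $p$ equals $(1+\mu)y-\sum_k\lambda_kg_k$ for some $\mu,\lambda_k\ge0$. In particular, $p^\perp=(1+\mu)y^\perp$. If $k\in J$ has not been revealed before, then
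$$
u_k-\frac{3a}4=\ip{g_k}{y}=\frac{\ip{g_k}{p}+\lambda_k}{1+\mu}\ge-\gamma\|y^\perp\|\ge-\frac a5 .
$$
Thus $u_k>a/2$, which can hold for only one $k$. Each call therefore reveals at most one new index. If $Q\le n/2$, Lemma \ref{hiding}(b) and \eqref{def-n} give
$$
\|p_{Q+1}-x(\ell)\|^2\ge\frac14\cdot\frac n2\cdot\frac{a^2}{16}=\frac{\ell^2}{1152\,n}>\delta^2 .
$$
The algorithm thus succeeds with probability at most $1/10$, and $\Q>n/2$.
\end{proof}

\section{The Case of a Separation Oracle}\label{Sec-5}

In this section, a call either confirms that $p\in C(t)$, or returns a unit vector $h$ with $\ip{h}{y-p}\le0$ for all $y\in C(t)$. We consider the sets that satisfy the following interior condition.
\begin{itemize}
\item[$(\Hs^\kappa)$] For all $t$, all $y\in C(t)$ and all $s\in\,]0,\delta]$, there is $y'\in\B[y,s]$ with $\B[y',s/\kappa]\subset C(t)$.
\end{itemize}
It holds if $\B[c(t),R/\kappa]\subset C(t)\subset\B[c(t),R]$ for some $R\ge\delta$, since we may take $y'=y+\frac sR(c(t)-y)$. The centers $c(t)$ need not be known.

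\begin{theorem}\label{thm-sep}
Let $\kappa\ge2$. With the separation oracle and under $(\Hs^\kappa)$, $\Q\asymp\kappa^2\ell^2/\delta^2$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We perform a gap test at $(z,s)$, with $s\le\delta$, by a perceptron iteration. Put $\alpha=s/\kappa$ and $z_0=z$. As long as the oracle returns a vector $h_j$ at $z_j$, set $z_{j+1}=z_j-\alpha h_j$. Stop when $z_j\in C(t)$ is confirmed or when $j=\lceil4\kappa^2\rceil$.

If $\B[y',\alpha]\subset C(t)$, then $\ip{h_j}{z_j-y'}\ge\alpha$, and so $\|z_{j+1}-y'\|^2\le\|z_j-y'\|^2-\alpha^2$. Let $j$ be the final index and $\rho=\|z_j-z\|$. Summing and expanding the squares, we obtain
$$
2\ip{z_j-z}{y'-z}\ge\rho^2+j\alpha^2 .
$$
If $z_j\in C(t)$ was confirmed and $\rho\le4s$, answer \emph{near}. Otherwise $\rho>4s$ or $j\alpha^2\ge4s^2$. In both cases the right-hand side is positive and at least $4s\rho$. Hence $\rho>0$, and $u=(z_j-z)/\rho$ satisfies $\ip{u}{y'-z}\ge2s$. Every point of $C(t)$ is within distance $s$ of such a point $y'$, so $u$ is a cut. The test uses at most $\lceil4\kappa^2\rceil$ calls, and Theorem \ref{scheme} applies.

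\emph{Lower bound.} Let $E=\R e$ with $\|e\|=1$, let $\theta=2/\kappa\le1$, and let $|I|=m:=\lceil n\kappa^2\rceil$. Then $4n\le m\theta^2\le5n$. Consider the constant force $e$ and the cone
$$
K:=\{x:\ip{\theta e-g_i}{x}\le0\text{ for all }i\in I\}.
$$
Condition $(\Hs^\kappa)$ holds with $y'=y-se$, because $\theta/\sqrt{1+\theta^2}\ge1/\kappa$. The solution and its reaction are
$$
x(t)=\frac{t}{1+m\theta^2}\Big(e+\theta\sum_ig_i\Big),\qquad\nu=\frac{\theta}{1+m\theta^2}\sum_i(\theta e-g_i).
$$
Let the oracle return the unit normal of the first most violated constraint, if there is one. Its answers are given by $m+1$ rules, each revealing at most one index. If $Q\le m/2$, then on the event of Lemma \ref{hiding}, with $\gamma=m^{-1/2}$,
$$
\|p_{Q+1}-x(\ell)\|^2\ge\frac14\cdot\frac m2\cdot\frac{\ell^2\theta^2}{(1+m\theta^2)^2}\ge\frac{\ell^2}{72\,n}>\delta^2 .
$$
Hence $\Q>m/2$.
\end{proof}

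\begin{remark}
In this example $x(\ell)=\proj_K(\ell e)$. Thus, with a separation oracle, a whole trajectory has the same worst-case cost as one projection from distance at most $\ell$. The next section shows that linear minimization behaves very differently.
\end{remark}

\section{The Case of a Linear Minimization Oracle}\label{Sec-6}

In this section, the sets $C(t)$ have diameter at most $D$. A call returns a minimizer of $-\ip{p}{\cdot}$, that is, a maximizer of $\ip{p}{\cdot}$, over $C(t)$.

\begin{theorem}\label{thm-lin}
Let $\delta\le D/500$. With the linear minimization oracle, $\Q\asymp D^2\ell^4/\delta^6$.
\end{theorem}

The lower bound uses a set with $n$ special vertices, each of which encodes one bit. The force drags the point toward each of them and back, and the bit remains recorded in the state. Each special vertex is screened by $M\asymp D^2\ell^2/\delta^4$ pairs of other points, and the oracle does not return it before all these pairs have been found.

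\begin{proof}
\emph{Upper bound.} We perform a gap test at $(z,s)$ by Gilbert's iteration. One call gives a point $q\in C(t)$. Put $\rho=\|q-z\|$. If $\rho\le4s$, answer \emph{near}. Otherwise let $u=(q-z)/\rho$, and let $y$ minimize $\ip{u}{\cdot}$ over $C(t)$. If $\ip{u}{y-z}\ge s$, then $u$ is a cut. If not, then $\ip{q-z}{q-y}\ge\frac34\rho^2$. This implies $\rho\le4D/3$, so $\alpha:=\rho^2/(2D^2)\le1$. Repeat with $q^+=q+\alpha(y-q)\in C(t)$, which satisfies
$$
\|q^+-z\|^2\le\rho^2-\tfrac32\alpha\rho^2+\alpha^2D^2=\rho^2\Big(1-\frac{\rho^2}{2D^2}\Big).
$$
Each repetition increases $\rho^{-2}$ by at least $1/(2D^2)$. The test therefore ends after at most $2+D^2/(8s^2)$ calls. By Theorem \ref{scheme}, the total is $\lesssim\ell D^2/\tau^3\asymp D^2\ell^4/\delta^6$.

\smallskip
\emph{Lower bound.} We proceed in five steps.

\emph{Step 1: the polytope.} Put $a=\ell/(5n)$. By \eqref{def-n}, $a\le a\sqrt n\le23\delta\le D/20$. Hence $M:=\lfloor(D/(20a))^2\rfloor\ge1$, and
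\begin{equation}\label{nM}
nM\ge\frac{nD^2}{800a^2}=\frac{n^3D^2}{32\ell^2}\asymp\frac{D^2\ell^4}{\delta^6}.
\end{equation}
Let $E$ have the orthonormal basis $(e_k,e_k')_{k\le n}$, let $I=\{1,\dots,n\}\times\{1,\dots,M\}$, and put $\bar g_k=M^{-1/2}\sum_ig_{ki}$. For $b\in\{0,1\}^n$, consider the following points, where $(k,i)\in I$ and $\sigma\in\{0,1\}$:
\begin{align*}
\text{base points:}&\quad a\sigma e_k',\\
\text{screens:}&\quad m_{ki\sigma}:=a\big(2e_k+4\sqrt M\,g_{ki}+\sigma e_k'\big),\\
\text{special points:}&\quad q_k:=a\big(e_k+\bar g_k+b_ke_k'\big).
\end{align*}
Let $P_b$ be their convex hull, and define
$$
Z:=\sum_k[0,a]\,e_k',\qquad K_b:=Z+P_b.
$$
Divide $[0,\ell]$ into $n$ periods. In period $k$, the force is $e_k$ for a time $2a$ and then $-e_k$ for a time $3a$. It does not depend on $b$ or $g$.

\emph{Step 2: the motion.} We claim that the solution $x_b$ in $K_b$ satisfies
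\begin{equation}\label{record}
x_b(\ell)=\frac{2a}3\sum_kb_ke_k' .
\end{equation}
In period $k$, only the coordinates along the orthonormal vectors $(e_k,\bar g_k,e_k')$ change. With $s=2a/(2+b_k)\le a$, they start from $0$ and evolve as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ccccc}
\hline
force & duration & velocity & reaction $\nu$ & end point\\
\hline
$e_k$ & $2a$ & $\frac1{2+b_k}(1,1,b_k)$ & $\frac1{2+b_k}(1+b_k,-1,-b_k)$ & $(s,s,b_ks)$\\
$-e_k$ & $s/2$ & $(-1,0,0)$ & $0$ & $(s/2,s,b_ks)$\\
$-e_k$ & $5s/2$ & $-\frac15(1,2,0)$ & $\frac15(-4,2,0)$ & $(0,0,b_ks)$\\
$-e_k$ & $3a-3s$ & $0$ & $(-1,0,0)$ & $(0,0,b_ks)$\\
\hline
\end{tabular}
\end{center}
In each row the force is the sum of the velocity and the reaction. To check feasibility, note that $P_b$ contains $0$, $q_k$ and $\bar m_k:=M^{-1}\sum_im_{ki0}=a(2e_k+4\bar g_k)$. Let $z=\frac{2a}3\sum_{j<k}b_je_j'$ be the state at the start of the period. Both $z$ and $z':=z+b_kse_k'$ belong to $Z$. The successive end points are
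$$
z+\frac sa\,q_k,\qquad z'+\frac s{4a}\,\bar m_k,\qquad z',
$$
and they lie in $K_b$. By convexity, so does the whole path.

To check normality, observe that each reaction $\nu=(\nu_1,\nu_2,\nu_3)$ in the table satisfies
$$
\nu_3\le0,\qquad\nu_1+2\nu_2\le0,\qquad\nu_1+\nu_2+b_k\nu_3\le0 .
$$
Now $\ip{\nu}{m_{ki\sigma}}=a(2\nu_1+4\nu_2+\sigma\nu_3)$ and $\ip{\nu}{q_k}=a(\nu_1+\nu_2+b_k\nu_3)$, and $\nu$ is orthogonal to the points with an index other than $k$. Hence $\ip{\nu}{\cdot}\le0$ on $Z$ and on $P_b$, and thus on $K_b$. Also, $\ip{\nu}{x_b(t)}=0$ throughout each phase. Therefore $\nu\in N(K_b;x_b(t))$. Since $b_ks=2ab_k/3$, this proves \eqref{record}.

\emph{Step 3: the oracle.} Let $\epsilon=\delta^2/(2\ell)\le a$. Define $\tilde K_b$ like $K_b$, but with each base point replaced by the closed ball of radius $\epsilon$ around it. Then $K_b\subset\tilde K_b\subset K_b+\epsilon\B$. Every point of $\tilde K_b$ has norm at most $a\sqrt n+5a\sqrt M\le D/2$, so $\tilde K_b$ belongs to the class. Let $\tilde x_b$ be the solution in $\tilde K_b$, with reaction $\tilde\nu$. For a.e.\ $t$,
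$$
\frac12\frac{\dd}{\dd t}\|\tilde x_b-x_b\|^2=\ip{\nu}{\tilde x_b-x_b}+\ip{\tilde\nu}{x_b-\tilde x_b}\le\epsilon,
$$
and consequently
\begin{equation}\label{close}
\|\tilde x_b(\ell)-x_b(\ell)\|\le\delta .
\end{equation}

Given $p$, the oracle for $\tilde K_b$ lists, in a fixed order, first the points $a\sigma e_k'+\epsilon p/\|p\|$ (with $p/\|p\|:=0$ if $p=0$), then the screens, and then the special points. It selects the first maximizer of $\ip{p}{\cdot}$ in this list. It then adds a maximizer over $Z$ that depends only on $p$. The result is an exact maximizer over $\tilde K_b$.

These answers are given by a finite family of rules, which does not depend on $b$ if we include both versions of each $q_k$. Selecting a shifted base point reveals nothing. Selecting $m_{ki\sigma}$ reveals $(k,i)$. Selecting $q_k$ reveals the whole \emph{block} $\{k\}\times\{1,\dots,M\}$.

\emph{Step 4: the screening property.} Suppose that the query $p$ selects $q_k$. Put
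$$
\alpha=\ip{p}{e_k},\qquad\bar\pi=\ip{p}{\bar g_k},\qquad\pi=\sqrt M\max_i\ip{p}{g_{ki}},
$$
so that $\bar\pi\le\pi$. The point $q_k$ is strictly better than $ab_ke_k'+\epsilon p/\|p\|$ and than every $m_{kib_k}$. This means that
$$
\alpha+\bar\pi>\epsilon\|p\|/a\qquad\text{and}\qquad\alpha+\bar\pi>2\alpha+4\pi .
$$
It follows that $4\pi<2\bar\pi-(\alpha+\bar\pi)<2\pi-\epsilon\|p\|/a$, that is,
\begin{equation}\label{screen}
\ip{p}{g_{ki}}<-\frac{\epsilon}{2a\sqrt M}\,\|p\|\qquad\text{for every }i=1,\dots,M .
\end{equation}

Fix a deterministic algorithm with $Q\le nM/2$ calls. Let $\mathcal E$ be the event of Lemma \ref{hiding} with $\gamma=\min\{\epsilon/(2a\sqrt M),(nM)^{-1/2}\}$. This event depends on $g$ but not on $b$. By \eqref{screen} and Lemma \ref{hiding}(a), on $\mathcal E$ and for every $b$, \emph{the point $q_k$ can be selected only after all of block $k$ has been revealed}. In particular, each call reveals at most one new index.

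\emph{Step 5: indistinguishable instances.} Fix $g\in\mathcal E$. Let $U(b)$ be the set of $k$ whose block is not completely revealed at the end of the run on $\tilde K_b$. By Step 4, $|U(b)|\ge n/2$. Let $b'$ be obtained from $b$ by flipping the bits in $U(b)$.

The runs on $\tilde K_b$ and $\tilde K_{b'}$ coincide. Indeed, suppose that they have made the same selections so far. Then the next query is the same, and by Step 4 neither oracle selects a point $q_k$ with $k\in U(b)$. All the other entries of the two lists are equal, so the next selection is the same. Consequently the outputs agree and $U(b')=U(b)$. Thus $b\mapsto b'$ is an involution without fixed points.

On the other hand, \eqref{record}, \eqref{close} and \eqref{def-n} give
$$
\|\tilde x_b(\ell)-\tilde x_{b'}(\ell)\|\ge\frac{2a}3\sqrt{\frac n2}-2\delta=\frac{\sqrt2\,\ell}{15\sqrt n}-2\delta>2\delta .
$$
So the algorithm fails for at least one member of each pair $\{b,b'\}$. If $b$ is uniform and independent of $g$, the probability of success is at most $\frac1{10}+\frac12=\frac35$. Hence $\Q>nM/2$, and \eqref{nM} completes the proof.
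\end{proof}

\begin{remark}[Well-rounded bodies]
The lower bound is not caused by the thinness of $\tilde K_b$. Add a new unit vector $e_0$, orthogonal to $\Hs$, and consider the force $f+e_0$ and the body
$$
\hat K_b:=\co\big(\tilde K_b\cup\B[-De_0,D/2]\big)\subset\B[-De_0,3D/2],
$$
which satisfies $(\Hs^\kappa)$ with $\kappa=3$. On the added ball we have $\ip{\tilde\nu+e_0}{\cdot}\le-D+D/\sqrt2<0$, while $\ip{\tilde\nu}{\tilde x_b}\ge0$ because $0\in\tilde K_b$. So $\tilde x_b$ is still the solution, now with reaction $\tilde\nu+e_0$. A call for $\hat K_b$ can be simulated by one call for $\tilde K_b$, and $\ell$ and $D$ change only by constant factors. Thus bodies of aspect ratio $3$ require of order $D^2\ell^4/\delta^6$ linear minimizations, although $O(\ell^2/\delta^2)$ separations suffice.
\end{remark}

\section{An Application to Complementarity Systems}\label{Sec-7}

In this section, we consider the system
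\begin{equation}\label{LCS}
\dot x=f(t,x)-A^\top\zeta,\qquad0\le\zeta\perp b(t)-Ax\ge0,
\end{equation}
which is problem \eqref{SP} for $C(t)=\{x:Ax\le b(t)\}$. The circuits with ideal diodes studied in \cite[Section 7]{GLV} take this form after the change of variables of Brogliato and Thibault \cite{BT}. Their drift is affine. Composing it with the projection onto a ball that contains the trajectory gives $(\Hs^f)$ without changing the solution.

The function $b$ is known, and a call is one product of $A$ or $A^\top$ with a vector. The dual gradient iterations of \cite{GLV} consist of such products, as do accelerated and Krylov iterations. We assume that
\begin{itemize}
\item[$(\Hs^\chi)$] $\|A\|\le1$, and $d_{C(t)}(x)\le\chi\,\|[Ax-b(t)]_+\|$ for all $x$ and $t$.
\end{itemize}
By Hoffman's lemma \cite{Hoffman}, after scaling this holds for some $\chi$, with no rank condition on $A$. We write $\Q^{\mathrm{det}}$ for the complexity of Definition \ref{complexity} restricted to deterministic algorithms, with matrices of arbitrary size.

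\begin{theorem}\label{thm-mat}
Let $\chi\ge360$. With matrix--vector products and under $(\Hs^\chi)$, $\Q^{\mathrm{det}}\asymp\chi\ell^2/\delta^2$. The upper bound holds for all $\chi\ge1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $t$, and let $S=C(t)$ and $\varphi(x)=\frac12\|[Ax-b(t)]_+\|^2$. This function is convex, and its gradient is $1$-Lipschitz and costs two calls. We perform a gap test at $(z,s)$ by an accelerated gradient iteration. Put $\alpha_j=j/2$, $\Lambda_j=j(j+1)/4$ and $z_0=v_0=z$, and define
$$
q_j=\frac{\Lambda_{j-1}z_{j-1}+\alpha_jv_{j-1}}{\Lambda_j},\qquad v_j=v_{j-1}-\alpha_j\nabla\varphi(q_j),\qquad z_j=\frac{\Lambda_{j-1}z_{j-1}+\alpha_jv_j}{\Lambda_j}.
$$
Let $h=\nabla\varphi(q_j)$ and $y\in S$. We have $z_j=q_j-\alpha_j^2h/\Lambda_j$ and $\alpha_j^2\le\Lambda_j$. Smoothness, and then convexity together with $\varphi(y)=0$, give
\begin{align*}
\Lambda_j\varphi(z_j)&\le\Lambda_j\varphi(q_j)-\tfrac12\alpha_j^2\|h\|^2\le\Lambda_{j-1}\varphi(z_{j-1})+\alpha_j\ip{h}{v_{j-1}-y}-\tfrac12\alpha_j^2\|h\|^2\\
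&=\Lambda_{j-1}\varphi(z_{j-1})+\tfrac12\|v_{j-1}-y\|^2-\tfrac12\|v_j-y\|^2 .
\end{align*}
Hence $2\Lambda_j\varphi(z_j)+\|v_j-y\|^2\le\|z-y\|^2$ for all $j$. Take $j=\lceil4\chi\rceil$ and $\rho=\|z_j-z\|$. By $(\Hs^\chi)$, we get $d_S(z_j)\le d_S(z)/2$, and so $d_S(z)\le2\rho$. Moreover, $z_j$ is a convex combination of $v_1,\dots,v_j$. Therefore $\|z_j-y\|\le\|z-y\|$, that is, $\ip{z_j-z}{y-z}\ge\rho^2/2$ for all $y\in S$. We may thus answer \emph{near} if $\rho\le2s$, and return the cut $(z_j-z)/\rho$ otherwise. The test uses $2\lceil4\chi\rceil$ calls, and Theorem \ref{scheme} applies.

\smallskip
\emph{Lower bound.} Put $c=\sqrt{45/\chi}$, so that $c^2\le1/8$, and let $q=\sqrt{1-c^2}$. We show that $Q:=\lfloor n/(32c^2)\rfloor$ calls are not enough, which gives $\Q^{\mathrm{det}}>n\chi/1440$.

\emph{Step 1: the systems.} Choose $m\ge2Q$ with $q^{2m+2}\le1/4$. Let $\mathcal P$ be the space of polynomials $\omega(z)$ of degree at most $m$ with coefficients in $\R^{n+2Q}$, endowed with the Euclidean norm of the coefficients. Let $\Sigma$ be multiplication by $z$ followed by truncation at degree $m$, so that $\Sigma^\top\omega=(\omega-\omega(0))/z$. Let $J\colon\R^n\to\mathcal P$ send each basis vector $e_k$ to the constant polynomial $e_k$.

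The unknown data are an orthogonal map $O$ of $\mathcal P$ with $OJ=J$, and an orthogonal projector $\Pi$ of $\mathcal P$. Define
$$
B:=O^\top(\mathrm{Id}-q\Sigma)O,\qquad Y:=cB^{-1}J,\qquad G:=Y^\top\Pi Y .
$$
Then $\|B\|\le2$ and $\|B^{-1}\|\le(1-q)^{-1}\le2/c^2$. Also,
\begin{equation}\label{Y}
OYe_k=c\sum_{j=0}^mq^jz^je_k,\qquad Y^\top Y=(1-q^{2m+2})\,\mathrm{Id}.
\end{equation}
Let $T=\ell$ and $a=\ell/(6n)$. Let the input $u(t)$ follow the polygonal path $0,ae_1,0,\dots,0,ae_n,0$ with speed $1/3$. Define $C(t)$ as the set of $x=(y,y',\xi)\in\mathcal P\times\mathcal P\times\R^n$ such that
\begin{equation}\label{constraints}
By=cJu(t),\qquad B^\top y'=c^2\Pi y,\qquad J^\top y'\le c\,\xi .
\end{equation}
Equivalently,
$$
y=y_*:=Yu(t),\qquad y'=y_*':=c^2B^{-\top}\Pi Yu(t),\qquad\xi\ge Gu(t).
$$
Thus $C(t)$ is a translate of a fixed cone, and it moves with speed at most $\sqrt6/3\le1$. Take $f=0$ and $x_0=0$. Since $C(t)$ is the product of a point and of half-lines, the solution satisfies $\xi_k(\ell)=\max_t(Gu(t))_k\ge aG_{kk}$. Therefore
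\begin{equation}\label{trace}
\|x(\ell)\|\ge\frac{a\tr G}{\sqrt n},\qquad\text{and}\qquad x(\ell)=0\ \text{ if }\ \Pi=0 .
\end{equation}

\emph{Step 2: verification of $(\Hs^\chi)$.} Write each equality in \eqref{constraints} as two inequalities, and divide all rows by $5$. This gives a system $Ax\le b(t)$ in which $b$ does not depend on $O$ or $\Pi$. We have $\|A\|\le1$, because
$$
25\|Ax\|^2\le8\|y\|^2+2(2\|y'\|+\|y\|)^2+(\|y'\|+\|\xi\|)^2\le18\|x\|^2 .
$$
For an arbitrary $x$, let $r_1=By-cJu(t)$, $r_2=B^\top y'-c^2\Pi y$ and $r_3=[J^\top y'-c\xi]_+$. Then $\|y-y_*\|\le2\|r_1\|/c^2$, and so
$$\rho:=\|B^\top(y'-y_*')\|\le\|r_2\|+2\|r_1\|.$$
It follows that $\|y'-y_*'\|\le2\rho/c^2$. Since $\|J^\top B^{-\top}\|\le1/c$ by \eqref{Y}, we also have $\|[Gu(t)-\xi]_+\|\le\|r_3\|/c+\rho/c^2$. Adding the three bounds, we obtain
$$
d_{C(t)}(x)\le\frac{8\|r_1\|+3\|r_2\|+\|r_3\|}{c^2}\le\frac9{c^2}\|(r_1,r_2,r_3)\|=\chi\,\|[Ax-b(t)]_+\| .
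$$

\emph{Step 3: the adversary.} A product with $A$ or $A^\top$ is determined by $Bp$, $B^\top p$ and $\Pi p$ for two vectors $p\in\mathcal P$. We may therefore suppose that the algorithm submits $2Q$ vectors and receives these three images for each of them.

We build $O$ progressively, as an isometry from a subspace $X$ onto a subspace $W$ of $\mathcal P$. Initially $X=W=J\R^n$ and $O$ is the identity. When the $j$-th vector $p$ is submitted, we do the following.
\begin{itemize}
\item[(i)] If $p\notin X$, add $p$ to $X$, add the unused constant $e_{n+j}$ to $W$, and extend $O$ isometrically.
\item[(ii)] If $\Sigma Op\notin W$, add it to $W$, add any new direction to $X$, and extend $O$ isometrically.
\end{itemize}
Before (ii), the elements of $W$ have degree at most $j-1<m$, so $\Sigma^\top\Sigma Op=Op$. Since $\Sigma^\top$ annihilates constants, induction shows that each enlargement from $W$ to $W^+$ satisfies
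\begin{equation}\label{flag}
\Sigma^\top W^+\subset W .
\end{equation}
In particular, both $\Sigma Op$ and $\Sigma^\top Op$ lie in $W$ after (ii), and we answer
$$
Bp=p-qO^{-1}\Sigma Op,\qquad B^\top p=p-qO^{-1}\Sigma^\top Op,\qquad\Pi p=0 .
$$
At the end, $\dim W\le n+4Q$. Extend $O$ to an orthogonal map of $\mathcal P$. All the answers are then correct for two systems: the one with $\Pi=0$, and the one in which $\Pi$ is the projector onto $X^\perp$.

\emph{Step 4: the two final states are far apart.} By \eqref{flag}, $W$ has an orthonormal basis $(\omega_i)$ with $\Sigma^\top\omega_i\in\operatorname{span}(\omega_1,\dots,\omega_{i-1})$. Hence $\ip{\omega_i}{(\Sigma^\top)^j\omega_i}=0$ for all $j\ge1$. On the complex unit circle, this gives
$$
\|\omega_i(e^{\mathrm i\vartheta})\|^2=\|\omega_i\|^2+2\sum_{j\ge1}\ip{\omega_i}{(\Sigma^\top)^j\omega_i}\cos(j\vartheta)=1 .
$$
By the maximum principle, $\|\omega_i(q)\|\le1$. By \eqref{Y}, $\ip{\omega_i}{OYe_k}$ is the $k$-th coordinate of $c\,\omega_i(q)$. For the second system we conclude that
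$$
\tr G=\sum_{k=1}^n\|Ye_k\|^2-\sum_i\sum_{k=1}^n\ip{\omega_i}{OYe_k}^2\ge\frac{3n}4-c^2(n+4Q)\ge\frac n2 .
$$
By \eqref{trace} and \eqref{def-n}, the final states of the two systems are at distance at least $\ell/(12\sqrt n)>2\delta$. The algorithm returns the same point for both, so it fails on one of them.
\end{proof}

\section{Concluding Remarks}

We have found the optimal cost of solving a convex sweeping process under four kinds of access to the moving set. In each case an inexact catching-up algorithm is optimal. It suffices to approach the projection from outside and to stop when the infeasibility is comparable to the step $\tau$. Jumps of the moving set do not increase the order of the cost.

The results have three limits. First, the lower bounds use dimensions that grow polynomially with the parameters, and three of them use rapidly switching inputs. Better rates are possible for more regular data \cite{BS}, and we do not determine the complexity in a fixed dimension. Second, the lower bound of Theorem \ref{thm-mat} is proved only for deterministic algorithms. Third, although the lower bounds apply to any larger class of sets, such as the prox-regular ones, the upper bounds use convexity.

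\end{document}
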